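# On the Approximability of Multistage Risk-Averse Stochastic Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multistage risk-averse facility location model of Yu and Shen (2021). Demand evolves on a scenario tree, each facility has a hard capacity and pays rent in every period after it opens, and the objective is an expected conditional risk measure (ECRM). The known approximation ratio for this model depends on the instance. We prove that the model has a constant-factor approximation when shipping costs are metric, capacities are fixed over time, and rents and shipping costs change through stagewise multipliers. Capacities and base rents may differ arbitrarily across sites, and no capacity is violated. The ratio does not depend on the number of stages, the scenario tree or the risk parameters. The main tool is an online rounding theorem for nonuniform hard capacities, which rests on a linear bound for a family of pairs in an arbitrary metric space. The same guarantee holds for the two-stage model, so the ratio of the two optimal values can be estimated within a constant factor.

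## 1. Introduction

A planner who builds a network of facilities over many periods must commit to sites while demand is still being revealed. Yu and Shen (2021) model this problem as a risk-averse multistage integer program and compare it with a two-stage plan. Both models are NP-hard, so they round a linear programming (LP) relaxation. The resulting ratio can grow with the number of sites and the spread of the rents. Their literature review points out that earlier multistage guarantees cover only uncapacitated facilities and deteriorate with the number of stages.

**Hard Capacities over Many Stages.** A single-period algorithm does not extend easily to this setting. Rounding each stage separately can pay for the same fractional investment once per stage. Moreover, rounding opens one site to stand in for many fractionally open ones. The fractional solution may later need that site's entire capacity for itself, which displaces the demand that the site had absorbed. Finally, a risk measure penalizes the fluctuations that randomized rounding creates across scenarios.

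We ask whether the ratio must grow with the horizon, the capacities or the degree of risk aversion. For metric shipping costs and proportional price changes, it need not. Table 1 places the result.

*Table 1. Approximation ratios for facility location with $T$ stages*

| Work | Stages | Capacities | Objective | Ratio |
|---|---|---|---|---|
| Bansal et al. (2012); An et al. (2017) | One | Hard, nonuniform | Deterministic | Constant |
| Swamy and Shmoys (2012) | $T$ | None | Expectation | Linear in $T$ |
| Yu and Shen (2021) | $T$ | Hard, nonuniform | ECRM | Instance dependent |
| Theorem 1 | $T$ | Hard, nonuniform | ECRM | Constant |

The cost models in these works differ, as Appendix A explains. Our constant is very large, and we make no claim about practical performance.

Section 2 formulates the models and states the main theorem. Section 3 develops the online rounding, Section 4 turns it into an approximation algorithm, and Section 5 concludes. Appendix A reviews the literature, and Appendix B contains the proofs.

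**Notation.** We write $[n]=\{1,\dots,n\}$ and $f(S)=\sum_{i\in S}f_i$, and likewise for other vectors. Distinct points of a metric may be at distance zero. All data are rational.

## 2. Approximability of Risk-Averse Multistage Facility Location

### 2.1. Problem Formulations

There are $M$ sites and $N$ customers in a metric $c$. Site $i$ has capacity $h_i>0$ and base rent $f_i\ge0$. The cost of serving a demand vector $d$ from a set $S$ of sites is
$$
Q(S,d)=\min\Big\{c^{\mathsf T}y:\ \sum_i y_{ij}=d_j\ \ \forall j,\quad \sum_j y_{ij}\le h_i\mathbf 1[i\in S]\ \ \forall i,\quad y\ge0\Big\}.
$$

The scenario tree $\mathcal T$ is given explicitly. It has $T$ stages, root $1$ and leaves $\mathcal L$. Node $n$ has stage $t_n$, parent $a(n)$, children $\mathcal C(n)$, root path $\mathcal P(n)$ and probability $p_n>0$. Its demand $d_n\ge0$ satisfies $\sum_jd_{nj}\le h([M])$.

A *policy* chooses sets $S_n\supseteq S_{a(n)}$ with $Q(S_n,d_n)<\infty$. Given arbitrary multipliers $\beta_t,\kappa_t\ge0$, its cost at node $n$ is
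$$
g_n=\beta_{t_n}f(S_n)+\kappa_{t_n}Q(S_n,d_n).
$$
Let $\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$, where $\lambda_t\in[0,1]$, $\alpha_t\in(0,1)$, and CVaR is the conditional value-at-risk. The multistage model minimizes
$$
\mathbb F(g)=g_1+\sum_{n\notin\mathcal L}p_n\,\rho_{t_n+1}\big((g_m)_{m\in\mathcal C(n)}\big),\tag{1}
$$
where each risk term uses the conditional probabilities $p_m/p_n$. Denote the optimal value by $z^{MS}$. This is the model of Yu and Shen (2021) without prioritization, with $f_{ti}=\beta_tf_i$, $h_{ti}=h_i$ and $c_{tij}=\kappa_tc_{ij}$.

In their two-stage model, $S_n$ depends only on $t_n$. Its objective is $g_1+\sum_{t\ge2}\rho_t((g_n)_{n:t_n=t})$, and we denote its optimal value by $z^{TS}$.

### 2.2. Approximation Guarantees

**Theorem 1.** *A randomized algorithm with polynomial expected running time always returns a policy whose objective value (1) is at most $C\,z^{MS}$. Here $C$ is an absolute constant, and $C=10^{11}$ suffices.*

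**Corollary 1.** *The two-stage model has a $C$-approximation of the same kind. If $z^{MS}>0$, then $z^{TS}/z^{MS}$ can be computed within a factor $C$ in polynomial expected time.*

**Remark 1.** Some restriction on capacities and shipping costs is necessary. Take a set cover instance with one site per set and one stage per element. Use a single scenario, unit demand in each stage, $f_i=\kappa_t=\beta_T=1$, and $\beta_t=0$ for $t<T$. Each of the following freedoms encodes the instance.

- *Stage-dependent capacities.* Let shipping be free, and let $h_{ti}$ indicate whether set $i$ contains element $t$.
- *Stage-dependent metrics.* Let $h_i=1$. In stage $t$, let shipping from $i$ cost $0$ if set $i$ contains $t$, and $M$ otherwise.
- *Fixed nonmetric costs.* Use the same costs, with a different customer in each stage.

In each case, a ratio of $(1-\epsilon)\ln T$ is NP-hard to achieve (Dinur and Steurer 2014).

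## 3. Online Rounding with Hard Capacities

### 3.1. Problem Formulation

Each site has a weight $w_i\in[0,1]$, initially zero. A sequence of *events* is fixed in advance and revealed one at a time, and each event raises one weight. A site is *full* if $w_i=1$ and *light* otherwise. Sites with $f_i=0$ are declared full at the outset and play no further role here. The algorithm knows all sites and opens them irrevocably. A site that has not been opened is *closed*.

The *radius* $r_i$ of a light site $i$ is the least $r$ such that the light sites of capacity at least $h_i$ within distance $r$ of $i$ have total weight at least $1$. We set $r_i=\infty$ if there is no such $r$.

**Theorem 2.** *A randomized online algorithm with polynomial expected running time maintains a set $R$ of open sites, containing all full sites, such that the following hold after every event.*

*(a) $\mathbb E f(R)\le 2.1\cdot10^6\sum_if_iw_i$.*

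*(b) With probability one, all light sites $i$ with $r_i<\infty$ can simultaneously send volume $w_ih_i$ to light sites of $R$ within distance $444\,r_i$, so that each site $i'$ receives at most $19h_{i'}$.*

Part (b) does not mention demand, and it leaves the capacity of full sites untouched.

Round each rent up to a power of two, $\bar f_i=2^{k_i}$, and call $k_i$ the *rent class*. The *capacity class* of $i$ is $\lfloor\log_2h_i\rfloor$. Only classes that occur among the sites are considered. Put $W=\sum_i\bar f_iw_i$.

An event that leaves its site light creates a *piece* $u$, whose weight $w_u$ is the increment. The piece inherits the location, capacity and rent of its site. It is *live* until the site becomes full and *dead* afterward. A site is opened as soon as it becomes full.

Some other sites are opened by *holders*. A holder has a fixed ranked list of sites from a single rent class. When created, it opens the best closed site on its list, if there is one, and calls that site its *target*. Whenever its target becomes full, it selects again. Three facts follow directly.

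- **(H1)** Current targets are open and light, and no site is ever the target of two holders.
- **(H2)** If a site on a holder's list is closed, the holder has a target that it ranks at least as high.
- **(H3)** Repeated selections cost at most $W$ in total, because each is charged to a distinct full site of the same rent class.

### 3.2. A Sparse Substructure

For distinct pieces $u,v$ and a set $P$ of pieces, let
$$
\Gamma(u,v)=\{a\in P\setminus\{u,v\}:\ c(u,a)\le2c(u,v)\}.
$$
The ordered pair $(u,v)$ is *exposed relative to $P$* if

- **(E1)** $h_a<\min\{h_u,h_v\}$ for all $a\in\Gamma(u,v)$, and
- **(E2)** $c(u,b)\le2c(u,a)$ for all $a,b\in\Gamma(u,v)$.

An exposed pair remains exposed when $P$ shrinks. Later, $P$ will be a random sample whose sites are open. A failure of (E1) then gives a large open site near $u$. A failure of (E2) identifies a ball in which we can afford to open the largest site of a rent class.

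**Lemma 1.** *Let $P$ be a finite subset of a metric space. For each integer $m$, let $Z_m\subseteq P$ have pairwise distances greater than $2^m$. Suppose that each point of $Z_m$ has a point of $P$ at a distance in $(2^m,2^{m+3}]$. Then $\sum_m|Z_m|\le10|P|$.*

**Lemma 2.** *Let $P$ be a finite sequence of pieces. At most $15|P|$ ordered pairs $(u,v)$ from $P$ are exposed relative to the pieces of $P$ that precede the later of $u$ and $v$.*

### 3.3. Opening a Large Site Nearby

Let $K=960$. Pieces move through *levels* $s=0,1,\dots$, and piece $u$ has weight $w_u^s=2^sw_u$ at level $s$. On entering level $s$, it receives a *balance* of zero for that level. It is also *sampled* with probability $\min\{1,Kw_u^s\}$, using an independent coin, and if it is sampled its site is opened.

Each site has a *meter*, initially zero, and is *frozen* once the meter reaches $1$. A piece is *active at level $s$* if $s$ is its current level, it is live and unsampled, and its site is not frozen. An active piece has $w_u^s<1/K$.

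**Algorithm 1** (run after every event).

1. If the event created a piece, that piece enters level $0$.
2. For $s=0,\dots,\lceil\log_2(1/\min_uw_u)\rceil$ in turn, go through all ordered pairs $(u,v)$ of distinct pieces in a fixed order. For each pair, perform the following *step*.
   - (a) Suppose that $u$ and $v$ are active at level $s$, that $k_u\le k_v$, and that $(u,v)$ has not yet paid at this level. Suppose also that $(u,v)$ is exposed relative to the live pieces of rent class at least $k_u$ sampled at level $s$. Then the pair *pays* $w_u^sw_v^s\bar f_u$, and this amount is added to both balances.
   - (b) If a payment was made, each $a\in\{u,v\}$ whose balance is at least $w_a^s\bar f_a/4$ is *promoted* and enters level $s+1$.
   - (c) Replay the whole history through the current step with fresh coins, omitting (c) and opening nothing. At each replayed step, use the set of frozen sites that was in force at that step. For each piece promoted in the last step of the replay, add its new weight to the meter of its site. Open every site that becomes frozen.
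3. For each rent class $k$, let $P^k$ be the set of all sampled pieces of rent class at least $k$, live or dead. For each ordered pair $a,b\in P^k$ at positive distance, choose $m$ with $2^m<c(a,b)\le2^{m+1}$. If no *$(k,m)$-center* lies within $2^m$ of $a$, make $a$ one. A $(k,m)$-center is a holder. It lists the sites of rent class $k$ within distance $3\cdot2^m$, in order of decreasing capacity.

The payments in (a) allow us to analyze the algorithm as if we knew which sites would become full. Freezing prevents such a site from causing payments at too many levels. We use a replay in (c) so that freezing is independent of the actual coins.

**Proposition 1.** *After every event, each set $A$ of live pieces with $w(A)\ge1$ contains a piece within distance $18\operatorname{diam}(A)$ of an open light site of capacity at least $\min_{u\in A}h_u$.*

**Proposition 2.** *The sampled sites, the frozen sites and the first selections of the centers have expected total rent at most $50(21K+1)W$.*

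### 3.4. Opening Enough Sites

Proposition 1 provides one site where many may be needed. The others are found separately in each capacity class.

**Lemma 3.** *For a fixed sequence of pieces of total weight $\omega$, one can designate pieces as hubs online so that the expected number of hubs is at most $9\omega$. After every arrival, each set $A$ of arrived pieces with $w(A)\ge1$ contains a piece within $\operatorname{diam}(A)$ of a hub.*

For each capacity class $q$ and rent class $k$, apply Lemma 3 to the pieces of capacity class $q$ and rent class at least $k$. Dead pieces stay in this sequence. After its arrival is processed, each piece is permanently attached to a nearest hub of the sequence, if one exists.

A hub with attached weight $\omega'$ maintains $1+\lfloor\omega'\rfloor$ *tokens*. A token is a holder. It lists the sites of capacity class $q$ and rent class $k$, in order of increasing distance from the hub.

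**Proposition 3.** *The first selections of the tokens have expected total rent at most $20W$. After any event, consider disjoint sets of closed sites, each of weight at least $2$ and each contained in one capacity class. Each such set $B$ can split one unit among token targets of its capacity class within distance $5\operatorname{diam}(B)$ of $B$, so that every target receives at most one unit in total.*

The algorithm of Theorem 2 is Algorithm 1 together with the tokens.

## 4. Approximation Algorithm

### 4.1. Capacity Cuts

To a vector $X\ge0$ of cumulative fractional openings we associate the weights
$$
w_i=\min\{1,\,912X_i\},\tag{2}
$$
with $w_i=1$ whenever $f_i=0$. The next test adapts the flow relaxation of An et al. (2017).

**Proposition 4.** *Given a demand vector $d$ and a point $(X,y)\ge0$, a polynomial-time test does one of the following.*

*(a) It returns a linear inequality that is violated by $(X,y)$. The inequality holds for every $(X',y')\ge(\mathbf 1_S,y^*)$, for every set $S$ and every feasible shipment $y^*$ of $d$ from $S$.*

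*(b) It accepts. Then $Q(R,d)\le10^5c^{\mathsf T}y$ for every set $R$ that contains the full sites and satisfies Theorem 2(b) for the weights (2).*

### 4.2. Rounding under Risk

A *fractional plan* is a vector $z=(x_n,y_n)_{n\in\mathcal T}\ge0$. Define
$$
X_n=\sum_{m\in\mathcal P(n)}x_m,\qquad \hat g_n=\beta_{t_n}f^{\mathsf T}X_n+\kappa_{t_n}c^{\mathsf T}y_n,\qquad G(z)=\mathbb F(\hat g).
$$
The plan is *accepted* if the test accepts $(X_n,y_n)$ for $d_n$ at every node. Put $\gamma=2\cdot10^9$.

**Algorithm 2** (rounding an accepted plan).

1. Run the algorithm of Theorem 2 down the tree. At node $n$, start from the parent's state and raise the weights, one site at a time, to the values (2) for $X_n$. Let $R_n$ be the resulting set, and let $R_{a(1)}=\emptyset$.
2. For each $n$, rerun that algorithm along $\mathcal P(n)$ with fresh coins until it returns a set $O_n$ with $f(O_n)\le2\gamma f^{\mathsf T}X_n$.
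3. Let $A_n$ be whichever of $R_n\setminus R_{a(n)}$ and $O_n$ has smaller rent. Return $S_n=R_{a(n)}\cup\bigcup_{m\in\mathcal P(n)}A_m$.

Step 3 delays an unusually expensive random purchase by one stage. The purchase is then common to all children of a node, so the conditional risk measure does not magnify it.

**Proposition 5.** *Algorithm 2 has polynomial expected running time and always returns a policy. The expected objective value of this policy is at most $4\gamma G(z)$.*

To prove Theorem 1, we find a cheap accepted plan by the ellipsoid method and round it with Algorithm 2.

## 5. Conclusion

With metric shipping costs and proportional price changes, risk-averse multistage facility location with hard capacities has a constant-factor approximation. Three questions remain. The first is whether a small constant is attainable. The second concerns arbitrary rents $f_{ti}$, which our rounding does not handle because it relies on fixed rent classes. The third concerns nested risk measures, which look further ahead than the one-stage delay in Algorithm 2.

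## Appendix A. Literature Review and Contributions

### A.1. Stochastic Facility Location

Huang and Ahmed (2009) give asymptotically optimal rounding for risk-neutral multistage capacity planning. Yu and Shen (2021, 2024) develop this approach for the ECRMs of Homem-de-Mello and Pagnoncelli (2016). They allow general stage-dependent data, for which Remark 1 excludes a constant ratio unless P = NP.

For uncapacitated metric facility location, Gupta et al. (2005) obtain a ratio exponential in $T$, and Swamy and Shmoys (2012) obtain one linear in $T$. These works use one-time opening costs and need only samples of the distribution, so Theorem 1 does not subsume them. Byrka and Srinivasan (2018) treat multistage covering problems and two-stage uncapacitated facility location. Lattanzi et al. (2026) study online rounding for uncapacitated facility location. We know of no published constant ratio for hard capacities and an unbounded number of stages, even with an expectation objective.

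### A.2. Approximation Techniques

For one period and nonuniform hard capacities, Pál et al. (2001) and Bansal et al. (2012) obtain constant ratios by local search, and An et al. (2017) obtain one by LP rounding. The partial assignment and the residual flow system in Proposition 4 follow An et al. (2017). The strategy of either rounding or cutting goes back to Carr et al. (2000), and the restriction to nearby sites is the filtering used by Shmoys et al. (1997).

Algorithm 1 is related to quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012), which converts a combinatorial sparsity bound into a rounding guarantee. Hathcock et al. (2026) use sparsity of this kind for online geometric hitting set. Our count of exposed pairs uses the sampling argument of Clarkson and Shor (1989), and the payments follow the vertex cover method of Bar-Yehuda and Even (1981). Lemma 1 is a version of the familiar linear size bound for compressed net trees (Har-Peled and Mendel 2006). Calibrating an online algorithm by simulating it is also a known device (e.g., Adamczyk et al. 2015).

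To our knowledge, the new ingredients are Lemma 2, the treatment of sites that become full, the resulting Theorem 2, and the delay in Algorithm 2.

## Appendix B. Proofs

**Proof of Lemma 1.** Let $n_m$ be the largest size of a subset of $P$ with pairwise distances greater than $2^m$. Extend $Z_m$ to a maximal such subset $Y$. Join two points of $Y$ if they are within $9\cdot2^m$ of each other.

Each $z\in Z_m$ has a point of $P$ at a distance in $(2^m,8\cdot2^m]$. By maximality, that point is within $2^m$ of a point of $Y$, which cannot be $z$. Hence $z$ is not isolated.

In every component with at least two vertices, two-color a spanning tree and discard a largest color class. At most $n_m-|Z_m|/2$ points remain, and every point of $P$ is within $10\cdot2^m$ of one of them. Therefore $n_{m+5}\le n_m-|Z_m|/2$. Summing over $m$ gives $\sum_m|Z_m|\le10|P|$. $\square$

**Proof of Lemma 2.** We divide the exposed pairs $(u,v)$ into four types.

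*Type 1: $v$ precedes $u$.* Suppose that $u$ has three such partners $v,v',v''$, with $v$ the farthest. Then $v',v''\in\Gamma(u,v)$, so (E2) puts their distances from $u$ within a factor $2$ of each other. Thus $v''\in\Gamma(u,v')$ and $v'\in\Gamma(u,v'')$. Now (E1) gives $h_{v''}<h_{v'}<h_{v''}$, a contradiction. There are at most $2|P|$ pairs of this type.

*Type 2: $u$ precedes $v$ and $h_v\le h_u$.* Suppose that $v$ has two such partners $u,u'$ with $c(u',v)\le c(u,v)$. Then $u'\in\Gamma(u,v)$ and $h_{u'}\ge h_v$, contrary to (E1). There are at most $|P|$ pairs of this type.

*Type 3: $u$ precedes $v$, $h_u<h_v$, and some $a\in\Gamma(u,v)$ has $c(u,a)\le c(u,v)/4$.* Suppose that $v$ has two such partners $u,u'$ with $c(u',v)\le c(u,v)=\ell$. Then $u'\in\Gamma(u,v)$, and (E2) gives $c(u,u')\le\ell/2$. Hence $c(u',v)\ge\ell/2$, so $u\in\Gamma(u',v)$. Now (E1) gives $h_{u'}<h_u<h_{u'}$, a contradiction. There are at most $|P|$ pairs of this type.

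*Type 4: all other pairs.* Suppose that $v'$ precedes $v$ and both are such partners of $u$. Since $h_{v'}>h_u$, condition (E1) for $(u,v)$ gives $c(u,v')>2c(u,v)$. So $u$ has at most one partner at distance zero, and at most one at a distance in each range $(2^{m+2},2^{m+3}]$.

Let $Z_m$ be the set of pieces $u$ with a partner in that range. No piece preceding $u\in Z_m$ is within $2^m$ of it, since the pair would otherwise have Type 3. Thus the sets $Z_m$ satisfy Lemma 1, and there are at most $11|P|$ pairs of this type.

The four bounds sum to $15|P|$. $\square$

**Proof of Proposition 1.** If the site of some piece of $A$ is open, that site works. Otherwise every piece of $A$ is active at its current level. Let $A_s$ consist of the pieces of $A$ whose current level is $s$. Since $w(A)\ge1$ and only finitely many levels occur, some $s$ has $w^s(A_s)>1/2$. Let $u\in A_s$ have the lowest rent class, say $k$.

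Suppose that every pair $(u,v)$ with $v\in A_s\setminus\{u\}$ is exposed in the sense of Step 2(a). Since the last pass through level $s$ began, no piece has entered that level or died. So each of these pairs has paid, either in that pass or earlier. The balance of $u$ is then at least
$$
w_u^s\bar f_u\,(1/2-1/K)\ge w_u^s\bar f_u/4,
$$
and $u$ would have been promoted. Hence some pair $(u,v)$ is not exposed. Put $\ell=c(u,v)\le\operatorname{diam}(A)$.

If (E1) fails, a live sampled piece of capacity at least $\min\{h_u,h_v\}$ lies within $2\ell$ of $u$, and its site works.

If (E2) fails, there are $a,b\in P^k$ with $2c(u,a)<c(u,b)\le2\ell$. Then $c(u,a)<c(a,b)\le3\ell$. Choose $m$ with $2^m<c(a,b)\le2^{m+1}$. Some $(k,m)$-center lies within $2^m$ of $a$, and hence within $3\cdot2^m$ of $u$. The site of $u$ is closed and is on this center's list. By (H1) and (H2), the center has an open light target of capacity at least $h_u$. This target is within $6\cdot2^m\le18\ell$ of $u$. $\square$

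**Proof of Proposition 2.** Fix the last event under consideration, and call a piece a *survivor* if it is live at that time. Let $U_s$ be the sequence of pieces that have entered level $s$, in order of entry. Put $\Phi_s=\sum_{u\in U_s}w_u^s\bar f_u$, and let $D_s$ be the part of this sum due to dead pieces.

*Independence.* The schedule of steps depends only on the events. The frozen sets depend only on the events and the replay coins. Given the frozen sets and the actual coins of levels below $s$, the sequence $U_s$ is fixed and the coins of level $s$ are still independent.

*Meters.* Condition on all replays before a given step. The actual run through that step and the replay made at that step then have the same distribution. Sum over the steps, and write $\mu_i$ for the final meter of site $i$. This gives
$$
\mathbb E\sum_{s\ge1}\ \sum_{u\in U_s\text{ of site }i}w_u^s=\mathbb E\mu_i\le2.\tag{3}
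$$
The inequality holds because one step adds less than $4/K$ to a meter, and pieces of frozen sites are never promoted.

The pieces of a site weigh less than $1$ in total at level $0$. Dead pieces belong to full sites, whose rounded rents total at most $W$. Hence
$$
\sum_s\mathbb ED_s\le3W.\tag{4}
$$

*Payments between survivors.* Condition so that $U_s$ is fixed. Let $V_k$ be its subsequence of survivors of rent class at least $k$, and let $P\subseteq V_k$ consist of those sampled at level $s$. For $u,v\in V_k$, let $\mathcal E_{uv}$ be the event that $(u,v)$ is exposed relative to the pieces of $P$ preceding the later of the two. This event does not involve the coins of $u$ and $v$.

Suppose that $k_u=k$ and $(u,v)$ pays at level $s$. Those preceding pieces are live and sampled at the time of payment, so $\mathcal E_{uv}$ holds. Also $Kw_u^s<1$ and $Kw_v^s<1$. Summing over the pairs in $V_k$ that satisfy these two inequalities, Lemma 2 gives
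$$
\sum_{(u,v)}K^2w_u^sw_v^s\Pr(\mathcal E_{uv})=\sum_{(u,v)}\Pr(\mathcal E_{uv}\text{ and }u,v\in P)\le15\,\mathbb E|P|\le15K\,w^s(V_k).
$$
The conditional expected total of the payments between survivors at level $s$ is therefore at most
$$
\sum_k2^k\,\frac{15}{K}\,w^s(V_k)\le\frac{30}{K}\Phi_s .
$$

*Other payments.* A single payment involving $u$ is at most $w_u^s\bar f_u/K$, so its level-$s$ balance never exceeds $w_u^s\bar f_u/2$. Payments involving a piece that is not a survivor thus total at most $D_s/2$.

*Summation.* A promoted piece contributes $2w_u^s\bar f_u$ to $\Phi_{s+1}$, which is at most $8$ times its balance. Each payment enters two balances. So $\Phi_{s+1}$ is at most $16$ times the total payment at level $s$, and
$$
\mathbb E\Phi_{s+1}\le\frac{480}{K}\mathbb E\Phi_s+8\,\mathbb ED_s=\frac12\mathbb E\Phi_s+8\,\mathbb ED_s .
$$
There are finitely many levels, and $\Phi_0\le W$. With (4), we obtain $\sum_s\mathbb E\Phi_s\le50W$.

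The sampled pieces therefore have expected total rounded rent at most $50KW$. By (3), the frozen sites cost at most $\sum_i\bar f_i\,\mathbb E\mu_i\le50W$ in expectation. By Lemma 1, rent class $k$ has at most $10|P^k|$ centers. Their first selections cost at most $10\sum_k2^k|P^k|$, which is at most $20$ times the total rounded rent of the sampled pieces. Adding the three bounds proves the claim. $\square$

**Proof of Lemma 3.** An arriving piece $u$ visits *tiers* $s=0,1,\dots$ in turn. In tier $s$ it becomes a hub independently with probability $\min\{1,2^{s+3}w_u\}$. Consider the pieces that have visited tier $s$ so far, including $u$. Take the smallest ball around $u$ in which they weigh at least $2^{-s-1}$. If this ball exists and none of these pieces in it became a hub in tier $s$, then $u$ moves to the next tier. Otherwise $u$ stops. It certainly stops once $2^{s+3}w_u\ge1$.

Given the coins of the lower tiers, $u$ moves on with probability at most $e^{-4}$. So the expected number of hubs is at most $\omega\sum_s2^{s+3}e^{-4s}\le9\omega$.

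If $w(A)\ge1$, then for some $s$ the pieces of $A$ that stopped in tier $s$ weigh at least $2^{-s-1}$. The last of them had a ball of radius at most $\operatorname{diam}(A)$. Since it stopped, that ball contains a hub. $\square$

**Proof of Proposition 3.** The expected number of tokens for $(q,k)$ is at most $10$ times the weight of the corresponding sequence. Multiplying by $2^k$ and summing over $q$ and $k$ gives at most $20W$.

Let $B$ have capacity class $q$, lowest rent class $k$ and diameter $\Delta$. All pieces of its sites belong to the sequence for $(q,k)$. Call such a piece *late* if it and the earlier pieces of $B$ weigh at least $1$ together. The late pieces weigh at least $1$ in total. By Lemma 3, each was attached to a hub within distance $2\Delta$.

Split the unit of $B$ among its late pieces in proportion to their weights. Pass each share to the piece's hub, and divide it equally among that hub's tokens. Each share is at most the weight of its piece, and the sets are disjoint. So a hub receives at most its attached weight, and a token receives at most one unit.

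The set $B$ contains a closed site on the list of each token it uses, and this site is within $3\Delta$ of the token's hub. By (H2), the token has a target within $3\Delta$ of the hub, and hence within $5\Delta$ of $B$. Distinct tokens have distinct targets by (H1). $\square$

**Proof of Theorem 2.** The numbers of pieces, classes, levels, tiers, holders and steps are polynomial, and each step makes one replay. This gives the running time.

For (a), add the bounds of Propositions 2 and 3, the bound (H3), and the rent of the full sites. Since $W\le2\sum_if_iw_i$,
$$
\mathbb Ef(R)\le\big(50(21K+1)+22\big)W\le2.1\cdot10^6\sum_if_iw_i .
$$

For (b), let every open light site keep its own volume, which is at most its capacity. Now let $i$ be closed with $r_i<\infty$. Apply Proposition 1 to the pieces of the sites that define $r_i$, a set of diameter at most $2r_i$. We obtain an open light site $i^\star$, the *anchor* of $i$, with $h_{i^\star}\ge h_i$ and $c(i,i^\star)\le37r_i$.

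Group these closed sites by anchor and capacity class $q$. Sort each group by increasing distance from its anchor. Cut it into consecutive blocks of weight in $[2,3)$, except that the last block may be lighter. Each block has volume less than $6\cdot2^q$.

Send the volume of the first block to the anchor. Summing over the classes $q$ with $2^q\le h_{i^\star}$, an anchor receives at most $12h_{i^\star}$.

Apply Proposition 3 to all blocks that have a successor. Each site in a block other than the first splits its volume in the proportions found for the preceding block. A token target $i'$ then receives at most $6h_{i'}$.

For a site $i$ in such a block, put $\ell=c(i,i^\star)$. The preceding block lies within $\ell$ of the anchor, so it has diameter at most $2\ell$ and lies within $2\ell$ of $i$. The volume of $i$ therefore travels at most $12\ell\le444r_i$. Each site receives at most $1+12+6=19$ times its capacity. $\square$

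**Proof of Proposition 4.** *The test.* Let $H$ be the set of full sites. Compute a maximum flow $\phi$ from the customers to $H$, with supplies $d_j$, site capacities $h_i$ and arc capacities $2y_{ij}$. Let $J_1$ and $H_1$ be the customers and sites reachable in the residual graph from customers that are not fully served. Put $H_2=H\setminus H_1$. Maximality and reachability give three facts.

- Each site of $H_1$ is saturated, and all its flow comes from $J_1$.
- Customers outside $J_1$ are fully served by $H_2$.
- $\phi_{ij}=2y_{ij}$ for all $i\in H_2$ and $j\in J_1$.

For $j\in J_1$, put $e_j=d_j-\sum_{i\in H_1}\phi_{ij}$. Then
$$
e_j\ge2\sum_{i\in H_2}y_{ij},\qquad c^{\mathsf T}\phi\le2c^{\mathsf T}y.\tag{5}
$$
Consider the following system in variables $\xi_{ij}\ge0$ and $\zeta_{jj'}\ge0$, for $i\notin H$ and $j,j'\in J_1$:
$$
\begin{gathered}
\sum_i\xi_{ij}+\sum_{j'}\zeta_{jj'}=e_j,\qquad \xi_{ij}\le e_jX_i,\qquad\sum_j\xi_{ij}\le h_iX_i,\\
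\sum_j\zeta_{jj'}\le\sum_{i\in H_2}y_{ij'},\qquad c^{\mathsf T}\xi+c^{\mathsf T}\zeta\le c^{\mathsf T}\phi+c^{\mathsf T}y .
\end{gathered}\tag{6}
$$
The test accepts if (6) is feasible.

*Part (a).* Hold $H,H_1,J_1,\phi$ and $e$ fixed, so that the right-hand sides of (6) are affine in $(X,y)$. By Farkas' lemma, it suffices to show that (6) is feasible at every $(X',y')\ge(\mathbf 1_S,y^*)$.

Place flow $y^*_{ij}$ on the arc $j\to i$ for each $j\in J_1$, and flow $\phi_{ij}$ on the arc $i\to j$ for each $i\in H_1$. Customer $j\in J_1$ has net outflow $e_j$. A site of $H_1$ has outflow $h_i$ and inflow at most $h_i$. In a path decomposition, the paths starting at $j$ therefore carry $e_j$ in total and end in $S\setminus H_1$.

Count such a path in $\xi_{ij}$ if it ends at $i\notin H$. Count it in $\zeta_{jj'}$ if its last arc goes from $j'$ to $H_2$. The first four constraints of (6) hold because $y^*$ is feasible for $S$. The last holds by the triangle inequality.

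*Part (b).* Use $\phi$ for the customers outside $J_1$, and for the flow between $J_1$ and $H_1$. This uses only full sites. It remains to serve $e$ from light sites.

Call a customer with $e_j>0$ *terminal* if $\sum_i\xi_{ij}\ge e_j/4$. Initially each $j\in J_1$ receives $e_j$ units. In each round, every nonterminal customer passes on what it has just received, in proportion to $\zeta_{jj'}$.

Suppose that each customer $j$ receives at most $\tau e_j$ in some round. In the next round, at most $\frac43\tau\zeta_{jj'}$ moves from $j$ to $j'$. By (5) and (6), $j'$ then receives at most $\frac23\tau e_{j'}$. In the limit, all demand rests at terminal customers, and each such $j$ holds at most $3e_j$. The movement costs at most $4c^{\mathsf T}\zeta$.

For a terminal $j$, put
$$
\pi_{ij}=\frac{\xi_{ij}}{\sum_{i'}\xi_{i'j}}\le\frac{4\xi_{ij}}{e_j}\le4X_i,\qquad\ell_j=\sum_i\pi_{ij}c_{ij}.
$$
The sites within $2\ell_j$ of $j$ have $\pi$-mass at least $1/2$. Take a weighted median of their capacities. The *upper* sites, with capacity at least the median, have $\pi$-mass at least $1/4$. So do the *lower* sites, with capacity at most the median. By (2), the upper sites have weight at least $1$. Hence every lower site $i$ has $r_i\le4\ell_j$.

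Send the demand held by $j$ to its lower sites in proportion to $\pi_{ij}$. Site $i$ receives at most
$$
\sum_{j\text{ terminal}}3e_j\cdot4\pi_{ij}\le48\sum_j\xi_{ij}\le48h_iX_i=w_ih_i/19 .
$$
Forward this demand in the proportions given by Theorem 2(b). It ends at light sites of $R$ and respects their capacities.

A unit held by $j$ travels at most $(2+4\cdot444)\ell_j=1778\,\ell_j$. Also $\sum_{j\text{ terminal}}3e_j\ell_j\le12c^{\mathsf T}\xi$. By (5) and (6), $c^{\mathsf T}\xi+c^{\mathsf T}\zeta\le3c^{\mathsf T}y$. The triangle inequality now gives
$$
Q(R,d)\le c^{\mathsf T}\phi+4c^{\mathsf T}\zeta+21336\,c^{\mathsf T}\xi\le10^5c^{\mathsf T}y.\qquad\square
$$

**Proof of Proposition 5.** Write $F_n=f^{\mathsf T}X_n$. The events along each root path form a fixed sequence, so Theorem 2 and (2) give $\mathbb Ef(R_n)\le\gamma F_n$. By Markov's inequality, each attempt in Step 2 succeeds with probability at least $1/2$.

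The sets $S_n$ increase along every path, and $S_n$ contains $R_n$ or $O_n$. Proposition 4 therefore gives $Q(S_n,d_n)\le10^5c^{\mathsf T}y_n$ for every outcome of the coins. In particular, the output is a policy.

For a child $m$ of $n$,
$$
f(S_m)\le f(R_n)+\sum_{l\in\mathcal P(n)}f(R_l\setminus R_{a(l)})+f(O_m)\le2f(R_n)+2\gamma F_m .
$$
Put $\Lambda_n=2f(R_n)/F_n+2\gamma$, reading $0/0$ as $0$. Then $\mathbb E\Lambda_n\le4\gamma$. Since $F_m\ge F_n$, we have $g_m\le\Lambda_n\hat g_m$ for all children $m$ simultaneously. Monotonicity and positive homogeneity give
$$
\rho_{t_n+1}\big((g_m)_{m\in\mathcal C(n)}\big)\le\Lambda_n\,\rho_{t_n+1}\big((\hat g_m)_{m\in\mathcal C(n)}\big).
$$
At the root, $g_1\le2\gamma\hat g_1$. Taking expectations and summing as in (1) proves the bound. $\square$

**Proof of Theorem 1.** We use the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1) in the following form. Suppose that a closed convex set of volume greater than $\epsilon$ lies in a given ball. Suppose also that a polynomial-time oracle either accepts a query point or separates it from the set. Then an accepted point is found in time polynomial in the input size and the encoding lengths of $\epsilon$ and the ball.

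The function $G$ is convex, nondecreasing and positively homogeneous. Its value and a subgradient can be computed by sorting the children of each node. Let $z^*$ encode an optimal policy and its shipments, so that $G(z^*)=z^{MS}$.

For a guess $\theta>0$, let the oracle accept $z$ if $z\ge0$, $G(z)\le2\theta$, and every node passes the test of Proposition 4. Otherwise it returns a violated nonnegativity constraint, a subgradient cut, or the inequality supplied by the test.

Put $\delta=\theta/(\theta+G(\mathbf 1))$. If $\theta\ge z^{MS}$, then $G\le2\theta$ on the box $[z^*,z^*+\delta\mathbf 1]$ by subadditivity. Together with Proposition 4(a), this shows that every returned inequality is valid for the box. The box has known volume, and its coordinates lie between $0$ and $2+\max_{n,j}d_{nj}$. Hence the method finds an accepted plan with $G(z)\le2\theta$ whenever $\theta\ge z^{MS}$.

Since $\mathbb F(g)\ge\sum_np_ng_n$, every positive objective value of a policy is at least a computable $\nu>0$ of polynomial encoding length. Put $\theta_0=10^{-11}\nu$, and try $\theta=\theta_0,2\theta_0,4\theta_0,\dots$ until the method succeeds. This takes polynomially many attempts and ends with $\theta\le\max\{\theta_0,2z^{MS}\}$.

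Run Algorithm 2 repeatedly until its objective value is at most $16\gamma\theta$. By Proposition 5 and Markov's inequality, each run succeeds with probability at least $1/2$. If $z^{MS}>0$, the value is at most $32\gamma z^{MS}\le10^{11}z^{MS}$. If $z^{MS}=0$, the value is less than $\nu$ and hence is zero. $\square$

**Proof of Corollary 1.** Use one opening vector per stage, and let $G$ be the two-stage objective evaluated at $\hat g$. The ellipsoid argument is unchanged.

Run the algorithm of Theorem 2 once along the stages, and open $R_t$ in stage $t$. Proposition 4 bounds the shipping cost at every node with probability one. The rent is the same at all nodes of a stage, so it passes outside $\rho_t$. The expected objective value is therefore at most $\gamma G(z)$, and the proof ends as before. Dividing the two approximate values gives the estimate of $z^{TS}/z^{MS}$. $\square$
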